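# Covert Adaptivity Against an Uninformed Adversary: From Target Search to Gaussian Bandits

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how much an agent can gain from adaptive sampling if an adversary who sees every action must be unable to tell it from i.i.d. sampling. The adversary knows the policy but not the agent's observations, and its prior on the environment is symmetric in the $K$ arms. We solve two problems in this model. The first is the search for one target among $K\to\infty$ cells with known kernels, where the adversary also receives a noisy echo of each probe. We determine the achievable search rates in single-letter form, up to finitely many boundary points. The second is the selection of the best arms of a Gaussian bandit with $n$ pulls, where $n/K$ exceeds a large constant. We give a policy whose pulls are *exactly* i.i.d. uniform. On every instance, it finds the best arm almost as well as if *each* arm had been pulled as many times as the *maximum* load of $n$ balls in $K$ bins, and this is optimal. With one elevated arm and slowly growing $n/K$, the required signal-to-noise ratio falls from $(\log K)^{1-o(1)}$ to $(1+o(1))\log\log K$ at zero relative entropy. The converses hold for all policies.

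## I. Introduction

In controlled sensing [2], [3] and best-arm identification [4], [5], an agent uses past observations to decide where to look next. This feedback matters most when there are many options. To find one good arm among $K$, a non-adaptive design needs a factor of order $\log K$ more samples than an adaptive one [6], and a similar gap appears in sparse recovery [7]. Adaptive algorithms obtain this gain by concentrating on a few candidates, which makes them easy to recognize.

Covertness requires that an activity be statistically indistinguishable from an innocent one. If the innocent activity is silence, communication typically obeys a square-root law [8]–[10]. More is possible if it is a random transmission [11], or if the adversary does not know the transmission time [12]. Related work on learning hides the value being learned [13]–[15], or uses cryptographic assumptions to disguise queries as random examples [16]. In Kyle's model of insider trading [17], orders driven by private information look like noise to a market that lacks this information.

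Covert decision making was studied by Tahmasbi and Bloch [18] and by Chang and Bloch [1], whose work is our starting point. They obtain error exponents of order $\sqrt n$ for sequential testing and best-arm identification, with converses for restricted classes of policies. Square-root laws have since been found for change detection [19], for Markov decision processes [20], and for exploration disguised as Thompson sampling under a per-step divergence budget [21].

The results of [1] rest on two assumptions. No mixture of probes reproduces the innocent distribution, and covertness must hold for each hypothesis separately. The second amounts to telling the adversary the answer that the agent is looking for. We remove both: the innocent activity is random sampling, and the adversary has only a prior. What must then be hidden is the use of feedback itself.

A small example shows why this is possible. Suppose that two randomly labeled arms have each been pulled once, and that the agent next pulls the one with the larger reward. This choice is useful to the agent, yet it is a fair coin to anyone who does not see the rewards.

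We make the following contributions.

- For target search with known kernels and a uniform prior, we characterize the achievable rates up to finitely many points (Theorems 1 and 2). The agent can depart from the cover only to the extent that it learns faster than the adversary. Against an adversary who is told the hypothesis, adaptivity does not increase the rate.
- For randomly labeled Gaussian bandits with large $n/K$, we show on every instance that hidden adaptivity replaces the mean load of a random allocation by its maximum load (Theorems 3 and 4). The result extends to selecting any number of arms. The policy needs no knowledge of the means and has zero divergence.
- Both achievability results use one construction. It draws a true i.i.d. schedule and relabels it so that its rare fluctuations fall on the most promising arms.

We know of no earlier characterization for either problem. Our results concern a fixed horizon and many arms, and they complement the exponents of [1] without implying them. Except for Proposition 5, the converses assume that the adversary sees the actions exactly.

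Section II fixes notation, Section III defines the problems, and Section IV states the results. Section V presents the tools, and Sections VI–IX prove the four theorems. The remaining proofs are in the Appendix.

## II. Notation

Logarithms are natural, $[K]=\{1,\dots,K\}$ and $y_+=\max(y,0)$. Relative entropy and total variation distance are written $\mathbb D$ and $\mathbb V$, and $\bar\Phi$ is the standard Gaussian tail function. We set
$$h(a)=a\log a-a+1,\qquad \phi(a)=\frac{h(a)}a=\log a-1+\frac1a,$$
with $h(0)=1$. Both functions increase from $0$ to $\infty$ on $[1,\infty)$, and $h^{-1}$ denotes the inverse on this interval.

## III. Problem Formulation

### A. General Model Description

There are $K\ge2$ cells, also called arms, and a finite set $\mathcal U$ of probing modes. An environment $\theta$ is drawn from a prior. At each time $t\in[n]$, the agent (Alice) chooses an action $A_t=(X_t,U_t)\in[K]\times\mathcal U$. She observes $Y_t\sim\nu_\theta^{A_t}$. The adversary (Willie) observes $A_t$ and an echo $Z_t\sim q_\theta^{A_t}$. Given $\theta$ and $A_t$, the variables $Y_t$ and $Z_t$ are independent of each other and of the past.

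A policy $\pi$ chooses $A_t$ from $(A^{t-1},Y^{t-1})$ and private randomness, and makes a decision at time $n$. We write
$$\lambda=n/K$$
for the mean number of probes per cell.

The *cover policy* $\pi_0$ draws its actions i.i.d. from $P_0=\mathrm{Unif}[K]\times p$, where $p$ is a distribution on $\mathcal U$ with full support. Covertness is measured by
$$\mathbb D_\pi=\mathbb D\big(P^{\pi}_{A^nZ^n}\,\big\|\,P^{\pi_0}_{A^nZ^n}\big),$$
where both laws are averaged over $\theta$. The *false alarm probability* of a test is the probability that it raises an alarm under $\pi_0$.

**Remark 1.** By Pinsker's inequality, the two error probabilities of any test sum to at least $1-\sqrt{\mathbb D_\pi/2}$. Conversely, data processing gives, for every event $E$ that Willie can observe,
$$\mathbb P_\pi(E)\le\frac{\mathbb D_\pi+\log2}{\log(1/\mathbb P_{\pi_0}(E))}.\tag{1}$$

### B. Covert Target Search (P1)

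Here $\theta$ is uniform on $[K]$ and marks the cell containing a target. A probe in mode $u$ produces observations with laws $(\nu_1^u,q_1^u)$ at the target and $(\nu_0^u,q_0^u)$ elsewhere. Alice outputs an estimate $\hat\theta$.

These laws and $p$ are known and do not depend on $K$. We assume that $\nu_1^u\ll\nu_0^u$ and $q_1^u\ll q_0^u$. We also assume that the two log-likelihood ratios have finite moment generating functions near zero, under $\nu_1^u$ and $q_1^u$ respectively. This moment condition holds for finite alphabets and for Gaussian shifts.

**Definition 1.** A rate $R>0$ is *achievable* if, with $n=\lceil K\log K/R\rceil$, there are policies for which $\mathbb P(\hat\theta\ne\theta)\to0$ and $\mathbb D_\pi\to0$ as $K\to\infty$.

### C. Covert Best-Arm Identification (P2)

Here there is one mode and no echo. A list of $K$ means is assigned to the arms by a uniformly random permutation $\theta$. Arm $x$, with mean $\mu_x$, yields $\mathcal N(\mu_x,1)$ rewards.

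Fix $1\le k<K$ and a level $\beta$, and call an arm *good* if its mean is at least $\beta$. Alice outputs a set $\hat T$ of $k$ arms. Her success $\mathsf S(\pi)$ is the expected fraction of good arms in $\hat T$. If $k=1$ and $\beta$ is the largest mean, this is the probability of identifying a best arm. Other choices cover approximate identification, top-$k$ selection and approximate support recovery.

Our benchmark is uniform allocation. For $m>0$, let $s(m)$ be the success of the rule that observes
$$O_x=\mu_x+W_x/\sqrt m,\qquad x\in[K],\tag{2}$$
with independent standard Gaussian $W_x$, and selects the $k$ largest values. For integer $m$, this rule pulls every arm $m$ times.

## IV. Main Results

### A. Main Results for Covert Target Search

For $w\in[0,\infty)^{\mathcal U}$, define
$$D_{\rm A}(w)=\sum_uw_u\mathbb D(\nu_1^u\|\nu_0^u),\quad D_{\rm W}(w)=\sum_uw_u\mathbb D(q_1^u\|q_0^u),\quad H(w)=\sum_up_u\,h\!\Big(\frac{w_u}{p_u}\Big).$$
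The vector $w$ describes a target that receives $\lambda w_u$ probes in mode $u$. The cover corresponds to $w=p$.

**Theorem 1.** *In (P1), the rate $R$ is achievable if one of the following conditions holds:*

*(a) $R<D_{\rm A}(p)$;*

*(b) $R>D_{\rm W}(p)$, and some $w\in[0,\infty)^{\mathcal U}$ satisfies*
$$H(w)+D_{\rm W}(w)<R<D_{\rm A}(w).\tag{3}$$

*In both cases the policy can be chosen so that $A^n$ has exactly the law $P_0^{\otimes n}$. In particular, $\mathbb D_\pi=0$ if $q_1^u=q_0^u$ for all $u$.*

**Theorem 2.** *In (P1), suppose that (a) and (b) both fail even when all their inequalities are made non-strict. Then there are tests, independent of the policy and with vanishing false alarm probability, such that*
$$\sup_\pi\ \mathbb P_\pi(\hat\theta=\theta,\ \text{no alarm})\to0.\tag{4}$$
*Hence policies with bounded $\mathbb D_\pi$ have error probability tending to one. If Willie is also told $\theta$, such tests exist for every $R>D_{\rm A}(p)$.*

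These theorems leave only finitely many rates undecided. Indeed, the non-strict form of (3) defines a convex set of pairs $(w,R)$, whose rates form an interval. If some pair satisfies (3) strictly, convexity gives such a pair for every interior rate. Otherwise, strict convexity of $H$ leaves at most one pair.

Condition (3) implies $H(w)<D_{\rm A}(w)-D_{\rm W}(w)$. The departure from the cover is thus paid for by a difference of information rates, reminiscent of the secrecy rate of a wiretap channel [22].

With a single mode, let $d_{\rm A}$ and $d_{\rm W}$ be the two divergences. Then $R$ requires $w\ge R/d_{\rm A}$, and the supremum of achievable rates is
$$a\,d_{\rm A},\qquad\text{where }a\ge1\text{ solves }\quad\log a-1+\frac1a=(d_{\rm A}-d_{\rm W})_+ .$$
The factor $a$ is the speed-up over the cover policy, and it grows exponentially with Alice's advantage. For $d_{\rm A}=2$, it is about $19.1$ if $d_{\rm W}=0$, about $11.1$ if $d_{\rm W}=1/2$, and $1$ if $d_{\rm W}\ge2$.

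With several modes, *more time can make covert search impossible*. Take $p=(\frac12,\frac12)$, with divergences $(2,0)$ for Alice and $(0,4)$ for Willie. Then $D_{\rm A}(p)=1$ and $D_{\rm W}(p)=2$, so no rate in $(1,2)$ is achievable. Yet $h(R)+1<2R$ on $[2,17]$, so every $R\in(2,17]$ is achievable, with $w_2=0$ and $w_1$ slightly above $R/2$. For $1<R<2$, the cover lasts long enough for Willie to locate the target but not long enough for Alice to do so.

### B. Main Results for Covert Best-Arm Identification

Let $M_k>\lambda$ be the solution of
$$\lambda\,h(M_k/\lambda)=\log(K/k).\tag{5}$$
For large $\lambda$, $M_1$ is to first order the maximum load of $n$ balls in $K$ bins [23].

**Theorem 3.** *For every $\epsilon\in(0,1)$ there is a constant $\lambda_0$ with the following property. For all $K>k\ge1$ and $n\ge\lambda_0K$, there is a policy $\pi$ for (P2), depending only on $(n,K,k,\epsilon)$, such that for every list of means and every level $\beta$,*
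$$\mathbb D_\pi=0\qquad\text{and}\qquad\mathsf S(\pi)\ge s\big((1-\epsilon)M_k\big)-\epsilon .$$

**Theorem 4.** *In (P2), let $n\ge K$ and $\epsilon\in(0,1)$. Let Willie raise an alarm if at least $\epsilon k$ arms are pulled more than $(1+\epsilon)M_k$ times. The false alarm probability is at most $\epsilon^{-1}e^{-M_kh(1+\epsilon)}$. Every policy, even one that knows the list of means, satisfies*
$$\mathsf S(\pi)\le s\big((1+\epsilon)M_k\big)+\epsilon+\mathbb P_\pi(\text{alarm}).$$

By (1), the last term vanishes if $\lambda\to\infty$ and $\mathbb D_\pi=o(M_k)$. Thus $n$ covert pulls are worth $KM_k$ uniformly allocated ones on every instance. At this precision, a constant divergence budget is no better than a zero budget. The gain $M_k/\lambda$ tends to one if $\lambda\gg\log(K/k)$, and to infinity if $\lambda\ll\log(K/k)$.

For example, let $k$ arms have mean $\beta=\Delta>0$ and the others mean $0$, with $\lambda\to\infty$ and $K/k\to\infty$. Among $K-k$ standard Gaussians, the number exceeding $\sqrt{2c\log(K/k)}$ is, in probability, $o(k)$ for $c>1$ and much larger than $k$ for $c<1$. Hence $s(m)$ passes from $0$ to $1$ at $m\Delta^2/2\sim\log(K/k)$. Writing $d_0=\log(K/k)/\lambda$, we obtain the following sharp thresholds.

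| Policy | Threshold for $\Delta^2/2$ | Case $k=1$, $\lambda=(\log K)^{o(1)}$ |
|---|---|---|
| Uniform allocation | $d_0$ | $(\log K)^{1-o(1)}$ |
| Best covert policy | $d_0/h^{-1}(d_0)$ | $(1+o(1))\log\log K$ |

As $d_0\to\infty$, we have $d_0/h^{-1}(d_0)\sim\log d_0$. An undetectable policy therefore needs only the logarithm of the signal-to-noise ratio that uniform allocation needs. For $k=1$, this limit persists even if Willie misses most pulls.

**Proposition 5.** *In this example, let $k=1$, $K\to\infty$ and $1\le\lambda=o(\log K)$. Suppose that $M_1\Delta^2/2\le(1-\epsilon)\log K$ for a fixed $\epsilon\in(0,1)$. Let Willie see each pull independently with a fixed probability $\delta>0$, without Alice learning which. Then he has tests with vanishing false alarm probability such that, uniformly over policies, the probability of a correct decision without an alarm tends to zero.*

**Remark 2.** The equality $\mathbb D_\pi=0$ in Theorem 3 holds for arbitrary reward laws, provided that the arms are randomly labeled. It is preserved if null actions are inserted at independent times, and if Willie observes the actions through any channel that does not depend on $\theta$. A sparse uniform schedule that meets a square-root constraint as in [1] can thus be made adaptive at no further cost in prior-averaged divergence.

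## V. Mathematical Tools

### A. Standard Bounds

Let $N$ count, by mode, the probes that a given cell receives in $n$ cover actions. Chernoff's bound gives
$$\mathbb P(N=\lambda w)\le e^{-\lambda H(w)},\qquad\mathbb P\Big(\sum_uN_u\ge a\lambda\Big)\le e^{-\lambda h(a)}\quad(a\ge1).\tag{6}$$
A sum $B$ of independent indicators satisfies
$$\mathbb P(B<\mathbb EB/2)\le e^{-\mathbb EB/8}.\tag{7}$$
Since $b!\le e\sqrt b\,(b/e)^b$ for integers $b\ge1$,
$$\mathbb P(\mathrm{Poisson}(y)=b)\ge\frac{e^{-yh(b/y)}}{e\sqrt b}.\tag{8}$$

### B. Relabeled Elimination

The following policy eliminates cells in rounds, as in [4], [5], [7]. However, the number of survivors and the times of their probes are dictated by a sample of the cover.

Its parameters are round lengths $n_1+\dots+n_J=n$, a vector $b$ of positive integers indexed by $\mathcal U$, sets $E_j\subseteq\{N:N_u\ge b_u\ \forall u\}$ of count vectors, and a score function $f(u,y)$. For $S\subseteq[K]$ and a block $\mathbf a$ of $n_j$ actions, let $F_j(S,\mathbf a)$ be the set of cells of $S$ whose count vector in $\mathbf a$ lies in $E_j$.

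Start with $S_0=[K]$ and scores $V_0(x)=0$. Ties are broken by i.i.d. uniform variables attached to the cells. In round $j$, Alice proceeds as follows.

1. She privately draws $\tilde{\mathbf a}\sim P_0^{\otimes n_j}$ and sets $L=F_j(S_{j-1},\tilde{\mathbf a})$.
2. She lets $S_j$ consist of the $|L|$ cells of $S_{j-1}$ with the highest scores $V_{j-1}$.
3. She takes a permutation of $[K]$, determined by $(S_{j-1},L,S_j)$, that maps $S_{j-1}$ onto itself and $L$ onto $S_j$. She applies it to the cells in $\tilde{\mathbf a}$ and plays the resulting block.
4. For $x\in S_j$, she obtains $V_j(x)$ by adding to $V_{j-1}(x)$ the scores of the first $b_u$ observations of $x$ in this round, for each mode $u$. She discards all other observations.

For the analysis, we draw in advance a *table* of the observations that step 4 would use for every cell and every round. This defines $V_j(x)$ for all $x\in[K]$.

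**Lemma 6 (Exact cover).** *If the prior is invariant under permutations of the cells, then $A^n\sim P_0^{\otimes n}$. In (P1), moreover, $S_J$ is a function of $A^n$, and given $A^n$ all cells of $S_J$ are equally likely to be $\theta$.*

Let $\rho_j$ be the probability of $E_j$ under independent Poisson counts with means $p_un_j/K$, and set $K_j=K\prod_{i\le j}(\rho_i/2)$.

**Lemma 7 (Number of survivors).** *With probability at least $1-eJ\sqrt n\,e^{-K_J/4}$, we have $|S_j|\ge K_j$ for all $j$.*

The set $S_1$ is independent of $\theta$ and of the table. It contains a given cell with the probability that this cell's count vector in $n_1$ cover actions lies in $E_1$.

For a threshold $\tau$, let $G_j=|\{x\in[K]:V_j(x)>j\tau\}|$. A cell with $V_j(x)>j\tau$ has rank at most $G_j$. Therefore
$$x\in S_1,\quad V_j(x)>j\tau\ \text{ and }\ G_j\le|S_{j+1}|\ \text{ for }1\le j<J\qquad\Longrightarrow\qquad x\in S_J.\tag{9}$$

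### C. Soft Covering and Optimal Selection

The next two lemmas adapt classical arguments of Han and Verdú [24] and of Bahadur and Goodman [25].

**Lemma 8.** *Let $(Q_x)_{x\in S}$ be laws whose densities $\Lambda_x=dQ_x/dQ_\varnothing$ are independent under $Q_\varnothing$. Let $Q_S=|S|^{-1}\sum_{x\in S}Q_x$. Then, for every $\Gamma>0$,*
$$\mathbb V(Q_S,Q_\varnothing)\le\frac1{|S|}\sum_{x\in S}Q_x(\Lambda_x>\Gamma)+\sqrt{\Gamma/|S|}.$$

**Lemma 9.** *In (P2), let an observer see (2) and then learn the means of some arms. It chooses these arms one at a time, using its information and independent randomness. If $x$ and $y$ are unrevealed arms with $O_x\ge O_y$, then the posterior probability that $x$ is good is at least that of $y$. Moreover, $s(m)$ is nondecreasing in $m$.*

## VI. Proof of Theorem 1

Note that $\lambda R=\log K+o(1)$. Under (a), Alice plays $\pi_0$ and outputs the most likely cell. Fix $R'\in(R,D_{\rm A}(p))$. The log-likelihood ratio of the target exceeds $\lambda R'$ with probability tending to one. By Markov's inequality, that of any other given cell does so with probability at most $e^{-\lambda R'}=o(1/K)$. We now assume (b).

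### A. Construction of the Policy

By continuity, we may assume that all $w_u$ are positive. Choose $\epsilon>0$ such that
$$H(w)+D_{\rm W}(w)+4\epsilon<R,\qquad D_{\rm W}(p)+4\epsilon<R,\qquad R+2\epsilon<D_{\rm A}(w).\tag{10}$$
Let $c=2\max_uw_u/p_u$ and $n_2=\dots=n_J=\lfloor n/(J-1+c)\rfloor$. The first round takes the remaining $n_1\ge cn_2$ slots. Put $\ell=n_2/K$ and $\ell_1=n_1/K$. We fix a constant $J\ge2$ so large that, for all large $K$,
$$J\ell(R+2\epsilon)\ge\lambda(R+\epsilon),\qquad 2\ell_1\sum_u\mathbb D(q_1^u\|q_0^u)\le\epsilon\lambda.\tag{11}$$
Alice runs relabeled elimination with $b_u=\lfloor w_u\ell\rfloor$, $f(u,y)=\log\frac{d\nu_1^u}{d\nu_0^u}(y)$ and
$$E_1=\{N:b_u\le N_u\le2\ell_1\ \forall u\},\qquad E_j=\{b\}\quad(j\ge2).$$
She outputs the cell of $S_J$ with the highest score $V_J$, or an arbitrary cell if $S_J$ is empty. By Lemma 6, $A^n\sim P_0^{\otimes n}$.

### B. Analysis of the Policy

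Call a quantity *negligible* if it is $O(K^{-c'})$ for some $c'>0$. The numbers $\ell$, $\ell_1$ and $\lambda$ are of order $\log K$. By Chernoff's bound, deviations of order $\lambda$ in a cell's counts, or in a sum of $O(\lambda)$ log-likelihood ratios at the target, have negligible probability.

*a) Survivors.* In round 1, a cell's count in mode $u$ has mean $p_u\ell_1\in[2b_u,\ell_1]$. Hence $\rho_1\to1$, and $\mathbb P(\theta\notin S_1)$ is negligible. For $j\ge2$, (8) gives $\rho_j\ge e^{-\ell(H(w)+o(1))}$. For large $K$, using $(J-1)\ell\le\lambda$ and (10), we obtain
$$K_{j+1}\ge Ke^{-j\ell(H(w)+\epsilon)}\quad(1\le j<J),\qquad K_J\ge e^{\lambda(D_{\rm W}(w)+3\epsilon)}.\tag{12}$$
The exceptional probability in Lemma 7 is therefore negligible.

*b) Estimation error.* Let $\tau=\ell(R+2\epsilon)$. The mean of $V_j(\theta)$ is $j\ell(D_{\rm A}(w)-o(1))$. Thus $V_j(\theta)>j\tau$ for all $1\le j\le J$, except with negligible probability.

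For $x\ne\theta$ we have $\mathbb Ee^{V_j(x)}=1$, so $\mathbb EG_j\le1+Ke^{-j\tau}$. By Markov's inequality and (12), for $1\le j<J$,
$$\mathbb P(G_j>K_{j+1})\le K_J^{-1}+e^{-j\ell(R+\epsilon-H(w))},$$
which is negligible. By (9), so is $\mathbb P(\theta\notin S_J)$. Finally, (11) shows that some $x\neq\theta$ has $V_J(x)>J\tau$ with probability at most $Ke^{-\lambda(R+\epsilon)}$. Hence $\mathbb P(\hat\theta\ne\theta)\to0$.

*c) Relative entropy.* Given $A^n$, let $Q_x$ be the law of $Z^n$ when $\theta=x$, and $Q_\varnothing$ its law when there is no target. The ratios $\Lambda_x=dQ_x/dQ_\varnothing$ involve disjoint sets of echoes, so they are independent under $Q_\varnothing$.

Under $\pi_0$, the conditional law of $Z^n$ is $Q_{[K]}$. Since Alice does not see the echoes, under $\pi$ it is
$$Q^\pi=\sum_x\mathbb P_\pi(\theta=x\mid A^n)\,Q_x .$$
We bound three distances, each on average over $A^n\sim P_0^{\otimes n}$. The event $|S_J|<K_J$ has negligible probability and may be ignored.

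- Lemma 6 gives $\mathbb V(Q^\pi,Q_{S_J})\le\mathbb P_\pi(\theta\notin S_J\mid A^n)$, whose mean is negligible.
- A cell $x\in S_J$ receives at most $\lambda w_u+2\ell_1$ probes in mode $u$. By (11), the mean of $\log\Lambda_x$ under $Q_x$ is at most $\lambda(D_{\rm W}(w)+\epsilon)$. Lemma 8 with $\Gamma=e^{\lambda(D_{\rm W}(w)+2\epsilon)}$, together with (12), shows that $\mathbb V(Q_{S_J},Q_\varnothing)$ is negligible.
- Apply Lemma 8 with $S=[K]$ and $\Gamma=e^{\lambda(D_{\rm W}(p)+2\epsilon)}$. The first term has mean $\mathbb P_{\pi_0}(\Lambda_\theta>\Gamma)$, which is negligible. The second is negligible by (10). Hence so is the mean of $\mathbb V(Q_{[K]},Q_\varnothing)$.

It follows that $\mathbb E\,\mathbb V(Q^\pi,Q_{[K]})$ is negligible. Now $Q^\pi\le KQ_{[K]}$, and $r\log r\le(1+\log K)(r-1)_+$ for $0\le r\le K$. Since the actions have the same law under both policies,
$$\mathbb D_\pi=\mathbb E\,\mathbb D(Q^\pi\|Q_{[K]})\le(1+\log K)\,\mathbb E\,\mathbb V(Q^\pi,Q_{[K]})\to0.\qquad\blacksquare$$

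## VII. Proof of Theorem 2

Let $\lambda w(x)$ be the count vector of cell $x$, and let $\Lambda_x$ be Willie's likelihood ratio for that cell, as above. Fix $C\ge2$ with $h(C)>R$, and put $\mathcal B=[0,C]^{\mathcal U}$.

*a) What success requires.* We claim that, for every $\epsilon>0$ and uniformly in $\pi$,
$$\mathbb P_\pi\big(\hat\theta=\theta,\ w(\theta)\in\mathcal B,\ D_{\rm A}(w(\theta))\le R-2\epsilon\big)\to0,\tag{13}$$
$$\mathbb P_\pi\big(w(\theta)\in\mathcal B,\ \log\Lambda_\theta<\lambda(D_{\rm W}(w(\theta))-\epsilon)\big)\to0.\tag{14}$$
Draw the successive observations at the target in advance, for each mode and each receiver. Apply Kolmogorov's maximal inequality to their log-likelihood ratios. With probability tending to one, every partial sum of at most $C\lambda$ terms is within $\epsilon\lambda/|\mathcal U|$ of its mean. This event does not depend on $\pi$, and (14) follows.

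On its intersection with the event in (13), the likelihood ratio of Alice's history is at most $e^{\lambda(R-\epsilon)}$, relative to the law $\mathbb P_\varnothing$ with no target. The probability in (13) is therefore at most
$$o(1)+\frac{e^{\lambda(R-\epsilon)}}K\sum_x\mathbb P_\varnothing(\hat\theta=x)=o(1).$$

In every case of the theorem, $R>D_{\rm A}(p)$. We take $\epsilon<1$ so small that $\|w-p\|_\infty\le\epsilon$ implies $D_{\rm A}(w)\le R-2\epsilon$. Then (13) gives
$$\sup_\pi\mathbb P_\pi\big(\hat\theta=\theta,\ \|w(\theta)-p\|_\infty\le\epsilon\big)\to0.\tag{15}$$

*b) Willie is told $\theta$.* He raises an alarm if $\|w(\theta)-p\|_\infty>\epsilon$. Under $\pi_0$, $w(\theta)\to p$ in probability, so the false alarm probability vanishes. The claim is (15).

*c) The case $R<D_{\rm W}(p)$.* Decrease $\epsilon$ so that $R+\epsilon<D_{\rm W}(p)$. Willie raises an alarm unless some cell satisfies both
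$$\|w(x)-p\|_\infty\le\epsilon\qquad\text{and}\qquad\log\Lambda_x\ge\lambda(R+\epsilon).$$
Under $\pi_0$, the target is such a cell with probability tending to one. Under any policy, $\mathbb E[\Lambda_x\mid\theta,A^n]=1$ for $x\ne\theta$. Hence the probability that some other cell satisfies the second inequality is at most $Ke^{-\lambda(R+\epsilon)}\to0$. Outside this event, the absence of an alarm forces $\|w(\theta)-p\|_\infty\le\epsilon$, and (15) gives (4).

*d) The case $R\ge D_{\rm W}(p)$.* By assumption, no $w$ satisfies the non-strict form of (3). By compactness, for small $\epsilon$,
$$w\in\mathcal B,\quad H(w)+D_{\rm W}(w)\le R+2\epsilon\qquad\Longrightarrow\qquad D_{\rm A}(w)\le R-2\epsilon.\tag{16}$$
Willie raises an alarm if some cell has $w(x)\notin\mathcal B$, or if some cell satisfies both
$$H(w(x))+D_{\rm W}(w(x))>R+2\epsilon\qquad\text{and}\qquad\log\Lambda_x\ge\lambda\big(D_{\rm W}(w(x))-\epsilon\big).\tag{17}$$
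Under $\pi_0$, the first event has probability at most $Ke^{-\lambda h(C)}\to0$, by (6). The target satisfies (17) with vanishing probability, because $w(\theta)\to p$ and $H(p)=0$.

For another cell and a given count vector, (6) and Markov's inequality bound the probability of having that vector and satisfying (17) by $e^{-\lambda(R+\epsilon)}$. There are at most $K(C\lambda+1)^{|\mathcal U|}$ such pairs with $w\in\mathcal B$. The false alarm probability therefore vanishes.

Under any policy, if there is no alarm and the event in (14) does not occur, then $w(\theta)$ satisfies the premise of (16). Hence (13) gives (4). The statement about bounded $\mathbb D_\pi$ follows from (1). $\blacksquare$

## VIII. Proof of Theorem 3

Put $\gamma=\epsilon/6$, $M=M_k$, $a=M/\lambda$ and $g=\log(K/k)$. By (5), $g=\lambda h(a)=M\phi(a)$. All limits in this section are taken as $\lambda\to\infty$ with $\gamma$ fixed. They are uniform in $K$, $k$ and the means.

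### A. Construction of the Policy

If $a\le1+\gamma$, take $J=1$, $n_1=n$ and $b=\lfloor(1-2\gamma)M\rfloor$. If $a>1+\gamma$, take
$$b=\lfloor\gamma\lambda\rfloor,\qquad J=\lfloor(1-4\gamma)M/b\rfloor\ge2,\qquad n_2=\dots=n_J=\lceil bK/a\rceil,$$
and give the remaining $n_1$ slots to the first round. In this second case,
$$\log K\ge g\ge\lambda h(1+\gamma)\to\infty,\qquad J\le M\le\frac{g}{\phi(1+\gamma)}=O(\log K).\tag{18}$$
Rounds $2$ to $J$ use at most $(1-4\gamma)n+J$ slots. Hence $n_1\ge3\gamma n\ge2bK$ for large $\lambda$.

In both cases, $m=Jb$ satisfies $m\ge(1-5\gamma)M$ for large $\lambda$. Alice runs relabeled elimination with
$$E_1=\{N\ge b\},\qquad E_j=\{b\}\quad(j\ge2),\qquad f(y)=y/\sqrt m.$$
She outputs the $k$ arms of $S_J$ with the highest scores $V_J$, adding arbitrary arms if $|S_J|<k$. Lemma 6 gives $\mathbb D_\pi=0$.

### B. Analysis of the Policy

Condition on the labeling. Let $T^\dagger$ be the $k$ arms with the highest $V_J$ among *all* arms. This is the set chosen by uniform allocation with $m$ pulls per arm. Let $x^\dagger$ be a uniformly random element of $T^\dagger$. We show that
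$$\mathbb P(x^\dagger\notin S_J)\le\gamma+o(1).\tag{19}$$
Since $T^\dagger\cap S_J\subseteq\hat T$, this gives $\mathsf S(\pi)\ge s(m)-\gamma-o(1)$. The theorem then follows from the monotonicity of $s$.

The set $S_1$ is independent of $x^\dagger$. An arm's count in round 1 has mean $n_1/K\to\infty$, and $b\le(1-\gamma)n_1/K$ in both cases. Hence $\mathbb P(x^\dagger\notin S_1)\to0$. This proves (19) if $a\le1+\gamma$, so we now assume $a>1+\gamma$. For $1\le j<J$, we write $t=j/J$.

*a) Survivors.* The choice of $J$ gives
$$b\,\phi(1+\gamma)\le b\,\phi(a)=\frac{bg}M\le(1-4\gamma)\frac gJ.\tag{20}$$
In particular, $g/J$ grows at least linearly in $b$, and $b\to\infty$.

For $j\ge2$, the Poisson mean $n_j/K$ lies in $[b/a,b]$. On this interval, the probability of the value $b$ increases with the mean. By (8) and (20), for large $\lambda$,
$$\rho_j\ge\frac{e^{-b\phi(a)}}{e\sqrt b}\ge8\,e^{-(1-3\gamma)g/J}.$$
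Since also $\rho_1\ge1/2$, we obtain
$$K_{j+1}\ge Ke^{-(1-3\gamma)gt}\ge K^{3\gamma}\qquad(1\le j<J).\tag{21}$$
By (18), $n\le KM=O(K\log K)$. Lemma 7 thus gives $|S_j|\ge K_j$ for all $j$ with probability $1-o(1)$.

*b) The path of a winning arm.* Let $\xi_x=\sqrt m\,\mu_x$, so that $V_j(x)\sim\mathcal N(t\xi_x,t)$ and $V_J(x)\sim\mathcal N(\xi_x,1)$. Put $C=8\log(1/\gamma)>2$. Since $K/k\to\infty$, there is a number $z$ with
$$\sum_x\bar\Phi(z-\xi_x)=Ck.\tag{22}$$
By (7), with probability at least $1-\gamma$, at least $k$ arms have $V_J(x)>z$. In that case $V_J(x^\dagger)>z$.

Let $\zeta=\gamma\sqrt g/4$ and $\tau=(z-\zeta)/J$. The variables $V_j(x)-tV_J(x)$ are $\mathcal N(0,t(1-t))$ and independent of all the final scores, hence of $x^\dagger$. Therefore
$$\mathbb P\big(V_J(x^\dagger)>z,\ V_j(x^\dagger)\le j\tau\big)\le e^{-t\zeta^2/2}=e^{-\gamma^2gt/32}.\tag{23}$$

*c) The number of competitors.* Put $v_x=z-\xi_x$ and $r_x=\exp\big(-(v_x-\zeta)_+^2/2\big)$. Then
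$$\mathbb P(V_j(x)>j\tau)=\bar\Phi\big(\sqrt t\,(v_x-\zeta)\big)\le r_x^{\,t}.$$
We bound $r_x$ in three ranges.

- If $v_x>2\sqrt g$, then $v_x-\zeta>\sqrt{2g}$, so $r_x\le k/K$.
- If $v_x<0$, then $r_x\le2\bar\Phi(v_x)$.
- If $0\le v_x\le2\sqrt g$, we use $r_x\le e^{-v_x^2/2+v_x\zeta}$ and $\bar\Phi(v_x)\ge(2\pi)^{-1/2}e^{-(v_x+1)^2/2}$. They give $r_x\le5e^{2\sqrt g+\gamma g/2}\,\bar\Phi(v_x)$.

Summing and using (22), we get, for large $\lambda$,
$$\sum_xr_x\le k+5Ck\,e^{2\sqrt g+\gamma g/2}\le ke^{\gamma g}.$$
By concavity of $r\mapsto r^t$,
$$\mathbb EG_j\le K\Big(\frac1K\sum_xr_x\Big)^t\le Ke^{-(1-\gamma)gt}.$$
Thus, on every instance, the competitors thin out faster than the number of survivors that the cover can accommodate. Markov's inequality and (21) give
$$\mathbb P(G_j>K_{j+1})\le e^{-2\gamma gt}.\tag{24}$$

*d) Conclusion.* Summed over $j\ge1$, the bounds (23) and (24) are geometric series. Both tend to zero because $g/J\to\infty$. The implication (9) now yields (19). $\blacksquare$

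## IX. Proof of Theorem 4

Put $M=M_k$ and $a=M/\lambda$. The identity
$$h\big((1+\epsilon)a\big)=h(a)+\epsilon a\log a+a\,h(1+\epsilon)$$
and (6) show that, under $\pi_0$, a given arm is pulled more than $(1+\epsilon)M$ times with probability at most $(k/K)e^{-Mh(1+\epsilon)}$. Markov's inequality gives the false alarm bound.

Let $m=\lfloor(1+\epsilon)M\rfloor\ge1$. An observer who sees (2) can simulate $\pi$ as follows. Sample means are sufficient statistics, so it can generate the first $m$ rewards of each arm from $O_x$ and independent randomness. Whenever $\pi$ requests reward number $m+1$ from an arm, the observer asks for that arm's mean and generates its further rewards itself. Let $\mathcal R$ be the set of arms revealed in this way. An alarm occurs exactly when $|\mathcal R|\ge\epsilon k$.

Let $T^\dagger$ be the $k$ arms with the largest $O_x$. Pair the elements of $\hat T\setminus T^\dagger$ with those of $T^\dagger\setminus\hat T$. At most $\min(|\mathcal R|,k)$ pairs contain a revealed arm. In every other pair, Lemma 9 shows that the member of $T^\dagger$ is at least as likely to be good, given the observer's information. Taking expectations,
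$$\mathsf S(\pi)\le s(m)+\mathbb E\min(|\mathcal R|/k,1)\le s\big((1+\epsilon)M\big)+\epsilon+\mathbb P_\pi(\text{alarm}).\qquad\blacksquare$$

## References

[1] M.-C. Chang and M. R. Bloch, "Covert online decision making: From sequential hypothesis testing to stochastic bandits," arXiv:2311.12176, 2023.

[2] H. Chernoff, "Sequential design of experiments," *Ann. Math. Statist.*, 1959.

[3] K. Cohen and Q. Zhao, "Active hypothesis testing for anomaly detection," *IEEE Trans. Inf. Theory*, 2015.

[4] E. Even-Dar, S. Mannor, and Y. Mansour, "Action elimination and stopping conditions for the multi-armed bandit and reinforcement learning problems," *J. Mach. Learn. Res.*, 2006.

[5] Z. Karnin, T. Koren, and O. Somekh, "Almost optimal exploration in multi-armed bandits," in *Proc. ICML*, 2013.

[6] K. Jamieson, M. Malloy, R. Nowak, and S. Bubeck, "On finding the largest mean among many," arXiv:1306.3917, 2013.

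[7] J. Haupt, R. Castro, and R. Nowak, "Distilled sensing: Adaptive sampling for sparse detection and estimation," *IEEE Trans. Inf. Theory*, 2011.

[8] B. A. Bash, D. Goeckel, and D. Towsley, "Limits of reliable communication with low probability of detection on AWGN channels," *IEEE J. Sel. Areas Commun.*, 2013.

[9] M. R. Bloch, "Covert communication over noisy channels: A resolvability perspective," *IEEE Trans. Inf. Theory*, 2016.

[10] L. Wang, G. W. Wornell, and L. Zheng, "Fundamental limits of communication with low probability of detection," *IEEE Trans. Inf. Theory*, 2016.

[11] J. Hou and G. Kramer, "Effective secrecy: Reliability, confusion and stealth," in *Proc. IEEE ISIT*, 2014.

[12] B. A. Bash, D. Goeckel, and D. Towsley, "Covert communication gains from adversary's ignorance of transmission time," *IEEE Trans. Wireless Commun.*, 2016.

[13] J. N. Tsitsiklis, K. Xu, and Z. Xu, "Private sequential learning," arXiv:1805.02136, 2018.

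[14] J. Xu, K. Xu, and D. Yang, "Optimal query complexity for private sequential learning against eavesdropping," arXiv:1909.09836, 2019.

[15] M.-C. Chang and M. R. Bloch, "Evasive active hypothesis testing," in *Proc. IEEE ISIT*, 2020.

[16] R. Canetti and A. Karchmer, "Covert learning: How to learn with an untrusted intermediary," in *Proc. TCC*, 2021.

[17] A. S. Kyle, "Continuous auctions and insider trading," *Econometrica*, 1985.

[18] M. Tahmasbi and M. R. Bloch, "Active covert sensing," in *Proc. IEEE ISIT*, 2020.

[19] Y.-F. Lo and M. R. Bloch, "Covert Bayesian quickest change detection," arXiv:2605.16140, 2026.

[20] E. D. Santi, G. Chen, and D. Gündüz, "A square-root law for covert control of Markov decision processes," arXiv:2612.48345.

[21] I. A. Vurankaya, M. O. Karabag, W. A. Suttle, J. Milzman, D. Fridovich-Keil, and U. Topcu, "Deceptive exploration in multi-armed bandits," arXiv:2510.08794, 2025.

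[22] A. D. Wyner, "The wire-tap channel," *Bell Syst. Tech. J.*, 1975.

[23] M. Raab and A. Steger, "'Balls into bins': A simple and tight analysis," in *Proc. RANDOM*, 1998.

[24] T. S. Han and S. Verdú, "Approximation theory of output statistics," *IEEE Trans. Inf. Theory*, 1993.

[25] R. R. Bahadur and L. A. Goodman, "Impartial decision rules and sufficient statistics," *Ann. Math. Statist.*, 1952.

[26] M. Mitzenmacher and E. Upfal, *Probability and Computing*. Cambridge University Press, 2005.

## Appendix

### A. Proof of Lemma 6

Let $\mathcal T$ collect $\theta$, the table and the tie-breaking variables. Its law is invariant under permutations of the cells.

Since $P_0$ is also invariant, the law of $|F_j(S,\tilde{\mathbf a})|$ depends on $S$ only through $|S|$. Call this law $\alpha_j(\cdot\mid|S|)$. Let $\kappa_j(\cdot\mid S,S')$ be $P_0^{\otimes n_j}$ conditioned on $F_j(S,\cdot)=S'$.

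Condition on $\mathcal T$, the earlier rounds and $L$. Then $\tilde{\mathbf a}$ has law $\kappa_j(\cdot\mid S_{j-1},L)$, and the permutation in step 3 is fixed. The block that is played therefore has law $\kappa_j(\cdot\mid S_{j-1},S_j)$. Hence, given $\mathcal T$, the sizes $|S_j|$ and the played blocks $\mathbf a_j$ have joint probability
$$\prod_{j=1}^J\alpha_j\big(|S_j|\ \big|\ |S_{j-1}|\big)\,\kappa_j(\mathbf a_j\mid S_{j-1},S_j).$$
Here the chain $S_1\supseteq\dots\supseteq S_J$ is a function of $\mathcal T$ and the sizes, and this function commutes with permutations of the cells. Three facts follow.

1. The sizes form a Markov chain with transitions $\alpha_j$, independent of $\mathcal T$.
2. Given the sizes, the law of the chain is permutation invariant. It is thus uniform over all chains with those sizes.
3. Given the chain and $\mathcal T$, the blocks have law $\prod_j\kappa_j(\cdot\mid S_{j-1},S_j)$.

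Now cut an i.i.d. sequence of cover actions into blocks $\mathbf a_j$, and define $S_j=F_j(S_{j-1},\mathbf a_j)$. Its sizes have the same Markov law, and its chain is uniform given the sizes. Given the chain, its blocks have the same product law. The two action sequences therefore have the same law.

Under the policy we also have $S_j=F_j(S_{j-1},\mathbf a_j)$, so the chain is a function of $A^n$. By fact 3, the posterior of $\theta$ given $A^n$ equals its posterior given the chain. Permutations within $S_J$ fix the chain, so this posterior is constant on $S_J$. $\blacksquare$

### B. Proof of Lemma 7

Condition on the past and suppose that $|S_{j-1}|\ge K_{j-1}$, with $K_0=K$. If the counts in $\tilde{\mathbf a}$ were independent Poisson variables, $|L|$ would be binomial with mean at least $2K_j$. By (7), it would be less than $K_j$ with probability at most $e^{-K_j/4}$.

The true counts are these Poisson variables conditioned on having sum $n_j$, as in the usual Poisson comparison [26]. By (8), this condition has probability at least $1/(e\sqrt n)$. Since $K_j\ge K_J$, a union bound over $j$ completes the proof. $\blacksquare$

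### C. Proof of Lemma 8

Let $\bar\Lambda=|S|^{-1}\sum_x\Lambda_x\mathbf 1\{\Lambda_x\le\Gamma\}$, which is at most $dQ_S/dQ_\varnothing$. Under $Q_\varnothing$, its mean is $1-|S|^{-1}\sum_xQ_x(\Lambda_x>\Gamma)$ and its variance is at most $\Gamma/|S|$. The claim follows from
$$\mathbb V(Q_S,Q_\varnothing)\le\mathbb E(1-\bar\Lambda)_+\le1-\mathbb E\bar\Lambda+\sqrt{\operatorname{Var}\bar\Lambda}.\qquad\blacksquare$$

### D. Proof of Lemma 9

The observer's choices depend only on information that it already holds. The posterior of a labeling is therefore proportional to the likelihood of (2), restricted to labelings consistent with the revealed means.

Take such a labeling in which $y$ is good and $x$ is not, so that $\mu_y>\mu_x$. Exchanging these two means preserves consistency and multiplies the likelihood by $e^{m(\mu_y-\mu_x)(O_x-O_y)}\ge1$. This exchange is a bijection onto the consistent labelings in which $x$ is good and $y$ is not, which proves the first claim.

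With no arm revealed, it follows that no rule based on (2) has success above $s(m)$. An observer with a larger $m$ can imitate one with a smaller $m$ by adding noise. Hence $s$ is nondecreasing. $\blacksquare$

### E. Proof of Proposition 5

Write $M=M_1$. Since $h(M/\lambda)=\log K/\lambda\to\infty$, we have $M\to\infty$ and $M=\log K/\phi(M/\lambda)=o(\log K)$. Put $m=\lfloor(1+\epsilon/4)M\rfloor+1$. Willie raises an alarm if he sees $m$ pulls of one arm. By Theorem 4, the false alarm probability vanishes.

Let $x^*$ be the elevated arm. For large $K$, we have $m\Delta^2/2\le(1-3\epsilon/4)\log K$. The log-likelihood ratio of the first $i\le m$ rewards of $x^*$ has mean $i\Delta^2/2$ and variance at most $2\log K$. By Kolmogorov's inequality, with probability $1-o(1)$ it stays below $(1-\epsilon/2)\log K$ for all $i\le m$.

Let $K'=\lceil K^{\epsilon/4}\rceil$. Let $B_x$ be the event that $x$ is among the first $K'$ arms to reach $m$ pulls, or that $x$ is selected after fewer than $m$ pulls. This event is determined by the history up to the $m$-th pull of $x$, or up to the decision if that pull never occurs. At most $K'+1$ of these events occur together. Changing measure to the law $\mathbb P_\varnothing$ under which all means are zero gives
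$$\mathbb P_\pi(B_{x^*})\le o(1)+\frac{K^{1-\epsilon/2}}K\sum_x\mathbb P_\varnothing(B_x)\le o(1)+(K'+1)K^{-\epsilon/2}\to0 .$$

If the decision is correct and $B_{x^*}$ does not occur, then at least $K'$ arms are pulled $m$ times. For each of them independently, Willie sees all of its first $m$ pulls with probability $\delta^m=K^{-o(1)}$. The conditional probability of no alarm is thus at most $(1-\delta^m)^{K'}\to0$. $\blacksquare$
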